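# The Exact Reach of Hoffman's Existence Theorem under Convex Flow-Conserving Constraints

Claude

*Autonomous unpublished manuscript*

We consider networks that carry $k$ commodities, with arbitrary supplies, through links that conserve flow and are restricted by compact convex sets from a fixed family. We determine the exact factor by which capacities must be enlarged, in the worst case, before Hoffman's cut condition guarantees a feasible flow. The factor does not improve if, instead of cuts, one tests every aggregation of the $n$ nodes into $n^{o(1)}$ classes. A bounded number of classes gives an exact existence theorem if and only if a linear change of commodities turns the model into $k$ independent polymatroidal models. For arcs constrained by a common norm, the factor is the projection constant of that norm.

## I. INTRODUCTION

Hoffman's theorem [10] says that a network has a feasible circulation as soon as every network obtained by merging its nodes into two classes has one. Hassin [9] looked for such theorems in richer models, among them the following:

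(1) *Multicommodity models*, in which each arc confines the vector of commodities to a convex set.

(2) *Polymatroidal models*, in which the arcs at a node obey submodular bounds (see also [16]).

(3) *Models with set constraints*, in which several arcs share one capacity.

In the second model cuts suffice. For two commodities and for set constraints, Hassin's conditions range over multisets of nodes, with no bound on the multiplicities. This leaves three questions. Which models have an existence theorem with bounded multiplicities? How far from sufficient are cuts in the other models? How quickly does the error shrink as larger multiplicities are admitted?

We treat every model whose constraints are compact, convex and flow-conserving, with no restriction on the supplies. To each model we attach a number $\Lambda$, possibly infinite, which is defined without reference to networks. Theorem 1 shows that the cut condition guarantees feasibility after capacities are multiplied by $\Lambda$. It also shows that for every $\alpha<\Lambda$ there are $\delta>0$ and arbitrarily large $n$-node networks in which all aggregations into $n^\delta$ classes are feasible, while multiplying the capacities by $\alpha$ is not enough. Thus, in the worst case, bounded multiplicities do not shrink the error at all. Theorem 3 identifies the models with no error, and is a converse to the polymatroidal existence theorem.

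The formula for $\Lambda$ gives the following exact values.

| Model | $\Lambda$ |
|---|---|
| Arcs with $\Vert x\Vert\le c$, for a common norm | its projection constant |
| Two commodities, with $x$, $x'$, $x+x'$ all in $[-c,c]$ | $4/3$ |
| Two commodities, with arbitrary bounds on $x$, $x'$, $x+x'$ | $\infty$ |
| $k$ commodities, node capacities measured in any norm | $k$ |
| $k$ directed commodities, $s$ arcs sharing each capacity | $ks$ |

Related convex flow models appear in [1, 6]. For undirected source–sink pairs, cuts suffice for two pairs [11], and for $k$ pairs they suffice up to a factor $O(\log k)$ [18]. With five terminals cuts fail but aggregations into five classes suffice [15], so Theorem 1 does not carry over to arbitrary restrictions on the supplies. Directed two-commodity flow is as hard as linear programming [12], but this concerns exact feasibility and does not determine a gap.

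The closest earlier results treat particular models. Saks, Samorodnitsky and Zosin [21] obtain the gap $k-\varepsilon$ for directed multicuts. Debgupta, Skutella and Warode [5] separate a hierarchy of conditions for directed multiflows, and also consider its gaps and tests with bounded coefficients. Chen and Tan [4] show that contractions of bounded size cannot preserve six-terminal flows arbitrarily well. Projection constants enter the study of vertex sparsifiers in [20].

Our proofs borrow several ideas. The duality between random cutting schemes and worst-case gaps is used in [14]. Finding scales at which a map is nearly geodesic is coarse differentiation, which was applied to multiflows in [17]. Recognizing half-spaces by their traces on lines follows [3], and Lemma 3 uses the heavy-child count of [22].

Section II fixes notation. Sections III and IV prove the main theorem, and Sec. V classifies the exact models. Sections VI and VII compute the values above. Flows with gains are not conserving and are not considered.

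## II. NOTATION AND TERMINOLOGY

The number $k$ of commodities is fixed. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$ and $\mathbf e_1,\dots,\mathbf e_k$ for the unit vectors.

A *shape* with $r$ *ports* is a compact convex set $K\subseteq(\mathbb R^k)^r$ that contains $0$ and whose members satisfy $z_1+\dots+z_r=0$. Here $z_j$ is the vector of commodities entering at port $j$. An arc whose flow is confined to $X\subseteq\mathbb R^k$ has the shape $\{(x,-x):x\in X\}$. A *model* $\mathcal K$ is any family of shapes, finite or not. We assume that the vectors $z_j$ occurring in the model span $\mathbb R^k$; otherwise one works in their span.

A *network* of the model has a finite set $N$ of nodes, *supplies* $b_i\in\mathbb R^k$ with $\sum_i b_i=0$, and finitely many *links*. A link $e$ has a shape $K_e\in\mathcal K$ and a capacity $c_e\ge0$. Its ports are attached to nodes $e(1),e(2),\dots$, which need not be distinct. The network is *$\alpha$-feasible* if there are $z^e\in\alpha c_eK_e$ with

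$$\sum_{(e,j):\,e(j)=i}z^e_j=b_i\qquad i\in N.\tag{1}$$

It is *feasible* if it is $1$-feasible.

Circulations with finite lower and upper bounds take this form once a reference flow within the bounds is subtracted on each link. The factor $\alpha$ then dilates each constraint about its reference flow. Conversely, supplies can be represented by arcs with fixed flow.

Let $h_K(v)=\max_{z\in K}\sum_j\langle z_j,v_j\rangle$. This function is nonnegative, positively homogeneous and Lipschitz. It is unchanged when the same vector is added to all $v_j$. For a *potential* $t:N\to\mathbb R^k$ put

$$b(t)=\sum_i\langle b_i,t(i)\rangle,\qquad c(t)=\sum_e c_e\,h_{K_e}\big(t(e(1)),t(e(2)),\dots\big).$$

The left sides of (1) range over a compact convex set with support function $\alpha c$. Hence the network is $\alpha$-feasible if and only if

$$b(t)\le\alpha\,c(t)\quad\text{for every potential }t.\tag{2}$$

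An *aggregation* merges the nodes in each class of a partition and adds their supplies. A network *passes the $L$-test* if all its aggregations with at most $L$ classes are feasible. By (2), this means that $b(t)\le c(t)$ whenever $t$ takes at most $L$ values. The $2$-test is the *cut condition*.

Hassin's two-commodity inequality is $b(t)\le c(t)$, where the coordinates of $t(i)$ are the multiplicities of node $i$ in his two multisets. All his inequalities with multiplicities at most $M$ therefore follow from the $(M+1)^2$-test.

Every model contains a *connector*. This is a finite group of links on two nodes $x,y$ whose contribution to $c(t)$ is $g(t(x)-t(y))$, where

$$|v|\le g(v)\le\kappa|v|$$

for a constant $\kappa$. To build one, choose a basis $y_1,\dots,y_k$ among the port vectors of the model. For each $y_l$, attach its port to $x$ and the other ports of its shape to $y$, and add a second copy with $x$ and $y$ interchanged. These links contribute at least $\sum_l|\langle y_l,t(x)-t(y)\rangle|$, and it remains to scale their capacities. A connector *of capacity $\lambda$* has all these capacities multiplied by $\lambda$.

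Let $\Sigma$ be the set of pairs $(a,p)$ of unit vectors in $\mathbb R^k$. For $(a,p)\in\Sigma$ and real $\theta$, define

$$\sigma_{a,p,\theta}(x)=\begin{cases}a&\langle p,x\rangle>\theta,\\0&\text{otherwise.}\end{cases}$$

A *step potential* on a subset of $\mathbb R^k$ is a constant plus a nonnegative multiple of such a function. We write $\mathrm{id}$ for the potential $t(x)=x$.

## III. THE EXISTENCE THEOREM

For a shape $K$, a point $v\in(\mathbb R^k)^r$ and $(a,p)\in\Sigma$, define

$$\hat h_K(a,p;v)=\int_{-\infty}^{\infty}h_K\big(\sigma_{a,p,\theta}(v_1),\dots,\sigma_{a,p,\theta}(v_r)\big)\,d\theta .$$

This is the Lovász extension [19], evaluated at $(\langle p,v_j\rangle)_j$, of the set function

$$f_{K,a}(U)=\max_{z\in K}\sum_{j\in U}\langle a,z_j\rangle .$$

It is continuous in $(a,p,v)$, positively homogeneous in $v$, and unchanged when $(a,p)$ is replaced by $(-a,-p)$.

Number the ports so that $\langle p,v_j\rangle$ is nonincreasing. The *greedy vector* of this order is $\gamma_j=f_{K,a}(\{1,\dots,j\})-f_{K,a}(\{1,\dots,j-1\})$. Then $\sum_j\gamma_j=0$ and, with $\sigma=\sigma_{a,p,\theta}$,

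$$h_K(\sigma(v_1),\dots,\sigma(v_r))=\sum_{j:\,\langle p,v_j\rangle>\theta}\gamma_j,\qquad \hat h_K(a,p;v)=\sum_j\gamma_j\langle p,v_j\rangle.\tag{3}$$

Call $\alpha$ *admissible* if some finite nonnegative Borel measure $\mu$ on $\Sigma$ satisfies

$$\int ap^{T}\,d\mu=I,\tag{4}$$

$$\int\hat h_K(a,p;v)\,d\mu\le\alpha\,h_K(v)\qquad\text{for all }K\in\mathcal K\text{ and all }v.\tag{5}$$

Let $\Lambda=\Lambda(\mathcal K)$ be the infimum of the admissible numbers, with $\Lambda=\infty$ if there are none.

**Theorem 1.** Let $\mathcal K$ be a model.

(a) If $\Lambda<\infty$, every network of the model that satisfies the cut condition is $\Lambda$-feasible.

(b) For every $0<\alpha<\Lambda$ there is a constant $C=C(\mathcal K,\alpha)$ such that, for every $L\ge2$, some network of the model with at most $L^C$ nodes passes the $L$-test and is not $\alpha$-feasible.

Isolated nodes may be added freely. Hence, for any function $2\le L(n)=n^{o(1)}$, the worst-case factor of the $L(n)$-test, taken over $n$-node networks and all $n$, is exactly $\Lambda$.

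We begin with a compactness observation. Call a pair $(K,v)$ a *placement*. Let $\mathcal P_0$ consist of the placements of the links in the $k$ connectors joining the points $\mathbf e_l$ to $0$. Their functions $\hat h$, weighted by their capacities, add up to at least $\sum_l|p_l|\ge1$. Therefore the integrals $\int\hat h\,d\mu$ for $\mathcal P_0$ bound the total mass of $\mu$. Measures of bounded mass on $\Sigma$ form a weakly compact set, and two facts follow.

First, $\Lambda$ is admissible when it is finite. Second, if $\alpha$ is not admissible, then (4) and (5) are already inconsistent for some finite set of integral placements containing $\mathcal P_0$. Otherwise the finite intersection property would give a measure satisfying (4), and (5) for all integral $v$. By homogeneity and continuity it would satisfy (5) for all $v$.

*Proof of (a):* Let $\mu$ satisfy (4) and (5) with $\alpha=\Lambda$, and let $t$ be a potential. The potential $\sigma_{a,p,\theta}\circ t$ has at most two values, so the cut condition applies to it. Integrating over $\theta$ and using $\sum_ib_i=0$ gives

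$$\sum_i\langle b_i,a\rangle\langle p,t(i)\rangle\le\sum_ec_e\,\hat h_{K_e}\big(a,p;t(e(1)),t(e(2)),\dots\big).$$

Integration with respect to $\mu$ now yields $b(t)\le\Lambda c(t)$. ∎

For (b) we first construct a network that deceives only step potentials. A *seed for $\alpha$* is a network whose nodes are points of $\mathbb Z^k$, such that $b(t)\le c(t)$ for every step potential $t$, while $b(\mathrm{id})>\alpha c(\mathrm{id})$.

**Lemma 1.** If $0<\alpha<\Lambda$, the model has a seed for $\alpha$.

*Proof:* Take a finite inconsistent set of integral placements $(K_s,v^s)$ containing $\mathcal P_0$. Write $\hat h_s(a,p)=\hat h_{K_s}(a,p;v^s)$ and $h_s=h_{K_s}(v^s)$. The points

$$\Big(\int ap^Td\mu,\ (y_s)_s\Big),\qquad \mu\ge0,\quad y_s\ge\int\hat h_s\,d\mu,$$

form a convex cone. It is closed, because the $y_s$ bound the mass of $\mu$. It does not contain $(I,(\alpha h_s)_s)$. Separation gives a matrix $B$ and weights $\omega_s\ge0$ such that

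$$\langle a,Bp\rangle\le\sum_s\omega_s\hat h_s(a,p)\ \text{ on }\Sigma,\qquad \operatorname{tr}B>\alpha\sum_s\omega_sh_s.\tag{6}$$

Fix a smooth function $\chi\ge0$ supported in $[-1,1]^k$, with integral $1$. For a large integer $M$ put $\chi_M(x)=M^{-k}\chi(x/M)$. The nodes of the seed are the integral points of $[-2M,2M]^k$. For every $s$ and every integral $x\in[-M,M]^k$, place a link of shape $K_s$ and capacity $\omega_s\chi_M(x)$ on the nodes $x+v^s_j$. Define the supplies by

$$b(t)=\sum_x\chi_M(x)\sum_l\langle B\mathbf e_l,\ t(x+\mathbf e_l)-t(x)\rangle .$$

They sum to zero, since $b$ vanishes on constants. As $M\to\infty$ we have $\sum_x\chi_M(x)\to1$, so by (6) the difference $b(\mathrm{id})-\alpha c(\mathrm{id})$ tends to a positive limit.

Let $\sigma=\sigma_{a,p,\theta}$ and $\Pi=\{y:\langle p,y\rangle>\theta\}$. For an integral vector $u$ put

$$\Phi(u)=\sum_{x\in\mathbb Z^k:\,x+u\in\Pi}\chi_M(x)=\sum_{y\in\Pi\cap\mathbb Z^k}\chi_M(y-u).$$

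The first and second derivatives of $\chi_M$ are $O(M^{-k-1})$ and $O(M^{-k-2})$. Its support meets $O(M^k)$ unit lattice cubes, and $O(M^{k-1})$ of these meet the boundary of $\Pi$. For fixed $u$, Taylor's formula, comparison of the sum with an integral, and the divergence theorem therefore give

$$\Phi(u)-\Phi(0)=-\Big\langle u,\int_\Pi\nabla\chi_M\Big\rangle+O(M^{-2})=\rho\,\langle p,u\rangle+O(M^{-2}).$$

Here $\rho=\int_{\partial\Pi}\chi_M\ge0$, and the error is uniform in $p$ and $\theta$.

Translating a placement does not change the order of its ports. Thus (3) applies to all translates of placement $s$ with the same greedy vector $\gamma^s$, whose entries are bounded and sum to zero. We obtain

$$c(\sigma)=\sum_s\omega_s\sum_j\gamma^s_j\Phi(v^s_j)=\rho\sum_s\omega_s\hat h_s(a,p)+O(M^{-2}),$$

$$b(\sigma)=\rho\,\langle a,Bp\rangle+O(M^{-2}).$$

By (6), $b(\sigma)\le c(\sigma)+C_0M^{-2}$, where $C_0$ is independent of $M$ and $\sigma$.

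Join each pair of corners of the box by a connector of capacity $C_0M^{-2}$. If $\sigma$ is not constant on the nodes, it separates two corners. Hence $b\le c$ now holds for every step potential. The connectors add only $O(1/M)$ to $c(\mathrm{id})$, so for large $M$ we have a seed. ∎

Part (b) follows from Lemma 1 and Theorem 2 below.

**Example.** For one commodity, (4) forces mass at least $1$ on the two equivalent pairs $\pm(1,1)$, and a unit mass at $(1,1)$ is optimal. Thus $\Lambda$ is the least $\alpha$ for which the Lovász extension of $f_{K,1}$ is at most $\alpha h_K$ for every $K\in\mathcal K$.

## IV. AGGREGATED NETWORKS

**Theorem 2.** Suppose that a model has a seed for $\alpha>0$. Then there is a constant $C$ such that, for every $L\ge2$, some network of the model with at most $L^C$ nodes passes the $L$-test and is not $\alpha$-feasible.

We shall superpose copies of the seed at many positions and $O(\log L)$ scales. A potential with $L$ values turns out to be close to a step potential on the average copy. Lemma 2 reduces this assertion to lines, and Lemma 3 proves it on a line.

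A *collinear triple* $\tau=(x,y,z)$ consists of distinct points with $y$ on the segment from $x$ to $z$. Its *defect* under $t$ is

$$\operatorname{def}_\tau(t)=\min\{|t(x)-t(y)|,\ |t(y)-t(z)|\}.$$

**Lemma 2.** For every finite $P\subseteq\mathbb Z^k$ there are a finite set $P'\supseteq P$ of rational points and a set $\mathcal T$ of collinear triples in $P'$ with the following property. For each $t:P'\to\mathbb R^k$, some step potential differs from $t$ by at most $|P'|\sum_{\tau\in\mathcal T}\operatorname{def}_\tau(t)$ at every point of $P$.

*Proof:* We first choose $\mathcal T$ so that vanishing defects force $t$ to be a step potential on $P$. Regard the values of $t$ as colors. A defect vanishes when the middle point has the color of one of the ends. We put into $\mathcal T$ the finitely many triples used in the next two paragraphs, for all choices of $x,y,z$ and $S$.

Suppose that $x,y,z\in P$ have three different colors $1,2,3$. If they are collinear, we have a contradiction at once. Otherwise, since $x$ lies between $y$ and $2x-y$, the point $2x-y$ has color $1$. Likewise $2z-y$ has color $3$. Their midpoint $x+z-y$ has color $1$ or $3$, and by the symmetry between $x$ and $z$ we may assume color $1$. The point $z$ lies between $x+z-y$ and $z+2y-2x$, so the latter has color $3$. Also $2x-z$ has color $1$. But the midpoint of $z+2y-2x$ and $2x-z$ is $y$, which has color $2$. Hence $P$ has at most two colors.

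Suppose that the color classes $S$ and $P-S$ have intersecting convex hulls. The intersection contains a rational point $q$, which we fix for each such $S$. We can reach $q$ from $S$ by finitely often taking a rational point between two points already reached. Thus $q$ has the color of $S$. In the same way it has the color of $P-S$, a contradiction. So a hyperplane strictly separates the classes, and $t$ is a step potential on $P$.

Let $P'$ consist of $P$ and the points of these triples. For a general $t$, let $\delta$ be the sum of the defects. Join two points of $P'$ if their values differ by at most $\delta$. On each connected component replace all values by one of them. This changes each value by at most $|P'|\delta$ and makes all defects vanish. ∎

Fix an integer $D\ge2$. The *excess* of a sequence of $D+1$ points is the sum of its $D$ consecutive distances minus the largest of them.

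Given a sequence $t_0,\dots,t_{D^J}$ and $0\le j<J$, a *block of level $j$* is an index interval $[iD^{j+1},(i+1)D^{j+1}]$. It divides into $D$ equal subintervals, its *children*. The excess of the block is that of the $D+1$ terms at the ends of its children.

**Lemma 3.** Let $J=mw$, with $m,w$ positive integers, and let $t_0,\dots,t_{D^J}\in\mathbb R^k$ take at most $L$ values. The total excess of all blocks of all levels is at most

$$(w+m\log_2L)\sum_i|t_{i+1}-t_i|.$$

*Proof:* Let $V_j$ be the sum of consecutive distances in the subsequence indexed by multiples of $D^j$. Then $V_0\ge V_1\ge\dots\ge V_J$. We claim that for $m=1$ the total excess is at most

$$V_0\log_2L+w(V_0-V_w).\tag{7}$$

The sequence is a walk on at most $L$ points, so it contains a simple path from $t_0$ to $t_{D^w}$. Mark one step of the walk for each edge of this path. Fewer than $L$ steps are marked, and their total length is at least $V_w$. The unmarked steps therefore have total length at most $V_0-V_w$.

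In each block choose a child with the most marked steps, and call the other children *light*. By the triangle inequality, the excess of the block is at most the total length of the steps in its light children. A light child has at most half as many marked steps as its parent. So a marked step lies in at most $\log_2L$ light children, while any step lies in at most $w$. This proves (7).

For general $m$ and $0\le i<m$, apply (7) to each block of length $D^{(i+1)w}$, sampled at the multiples of $D^{iw}$. The levels from $iw$ to $(i+1)w-1$ have total excess at most $V_{iw}\log_2L+w(V_{iw}-V_{(i+1)w})$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 2:* (a) *Construction.* Let $G$ be the seed, with node set $P$ and functions $b_G,c_G$. Take $P'$ and $\mathcal T$ from Lemma 2. Dilating the node set preserves the seed property, so we may assume $P'\subseteq\mathbb Z^k$. For a suitable $D\ge2$, each $\tau\in\mathcal T$ has the form

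$$(y_\tau,\ y_\tau+iu_\tau,\ y_\tau+i'u_\tau)$$

with $u_\tau\in\mathbb Z^k$ and integers $0<i<i'\le D$. The function $b_G-c_G$ is Lipschitz, and it is nonpositive on step potentials. By Lemma 2 there is a constant $C_1$ such that

$$b_G(t)-c_G(t)\le C_1\sum_{\tau\in\mathcal T}\operatorname{def}_\tau(t)\qquad\text{for all }t:P'\to\mathbb R^k.\tag{8}$$

Let $R_0$ be any positive integer bounding the absolute values of the coordinates of the points of $P'$ and of the vectors $u_\tau$. For an integer $m$ to be chosen later, put

$$w=m\lceil\log_2L\rceil,\qquad J=mw,\qquad R=R_0D^J,\qquad \Omega_i=\mathbb Z^k\cap[-iR,iR]^k.$$

The new network has node set $\Omega_4$. For each $x\in\Omega_1$ and $0\le j<J$, place a copy of $G$ on $x+D^jP$, with its capacities and supplies multiplied by $D^{-j}$. Supplies at the same node are added. In addition, for each $\tau\in\mathcal T$, join every pair $y,y+u_\tau$ in $\Omega_4$ by a connector of capacity $2wDC_1$.

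(b) *The $L$-test.* Let $t$ take at most $L$ values. Write $X_j(y,u)$ for the excess of the sequence $t(y+iD^ju)$, $0\le i\le D$.

Fix $u=u_\tau$. Apply Lemma 3 to each sequence $t(y_0+iu)$, $0\le i\le D^J$, with $y_0\in\Omega_3$, and add the resulting inequalities. All points involved lie in $\Omega_4$. For $y\in\Omega_2$, the term $X_j(y,u)$ occurs $D^{J-j-1}$ times. Each step from $y$ to $y+u$ occurs at most $D^J$ times. Since $m\log_2L\le w$, we get

$$\sum_{j<J}D^{-j}\sum_{y\in\Omega_2}X_j(y,u)\le2wD\sum_{y,\,y+u\in\Omega_4}|t(y+u)-t(y)|.\tag{9}$$

Consider the copy at position $x$ and scale $D^j$. The defect of $\tau$ under the map $y\mapsto t(x+D^jy)$ is at most $X_j(x+D^jy_\tau,u_\tau)$, because one of the two segments of the triple avoids the largest of the $D$ distances. For fixed $j$ and $\tau$, the points $x+D^jy_\tau$ are distinct members of $\Omega_2$. By (8) and (9), the copies together contribute at most

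$$2wDC_1\sum_\tau\ \sum_{y,\,y+u_\tau\in\Omega_4}|t(y+u_\tau)-t(y)|$$

to $b(t)-c(t)$. The added connectors contribute at least this much to $c(t)$. Hence the network passes the $L$-test.

(c) *Infeasibility.* Let $\eta=b_G(\mathrm{id})-\alpha c_G(\mathrm{id})>0$. By homogeneity and translation invariance, every copy contributes exactly $\eta$ to $b(\mathrm{id})-\alpha c(\mathrm{id})$. Since $|\Omega_4|\le4^k|\Omega_1|$, the added connectors contribute at most $C_2w|\Omega_1|$ to $c(\mathrm{id})$, where $C_2$ is independent of $m$, $L$ and $R_0$. Thus

$$b(\mathrm{id})-\alpha c(\mathrm{id})\ge w|\Omega_1|(m\eta-\alpha C_2).$$

Fix $m>\alpha C_2/\eta$. By (2), the network is not $\alpha$-feasible. Its number of nodes is $(8R_0D^{m^2\lceil\log_2L\rceil}+1)^k$, which is at most $L^C$ for a constant $C$. ∎

This completes the proof of Theorem 1. The $n$-test is exact on $n$ nodes, so the bound $L^C$ can be improved only in its exponent. We do not determine the best exponent.

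## V. MODELS WITH AN EXACT EXISTENCE THEOREM

Let $f$ be a submodular function on the subsets of $\{1,\dots,r\}$ that vanishes on the empty set and on the whole set. Its *base polytope* is

$$\mathcal B(f)=\Big\{y\in\mathbb R^r:\ \sum_jy_j=0,\ \sum_{j\in U}y_j\le f(U)\text{ for all }U\Big\}.$$

By Edmonds' theorem [7], its vertices are the greedy vectors of $f$, and its support function is the Lovász extension of $f$.

A model *splits* if there is one basis $a_1,\dots,a_k$ of $\mathbb R^k$ in which every shape has the form

$$K=\{z:\ (\langle a_l,z_j\rangle)_j\in\mathcal B(f_l)\text{ for }l=1,\dots,k\},$$

with submodular functions $f_l$ depending on $K$. The new commodities $\langle a_l,z\rangle$ then form $k$ polymatroidal flows that do not interact.

**Theorem 3.** For any model the following are equivalent.

(i) For some $L$, every network that passes the $L$-test is feasible.

(ii) Every network that satisfies the cut condition is feasible.

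(iii) The model splits.

*Proof:* By Theorem 1, both (i) and (ii) are equivalent to $\Lambda\le1$, that is, to the admissibility of $1$. We show that splitting is necessary and sufficient for this.

(a) *Necessity.* Let $\mu$ satisfy (4) and (5) with $\alpha=1$. Fix $K$ and $v$, and let $z\in K$ attain the maximum defining $h_K(v)$. For every $\sigma=\sigma_{a,p,\theta}$,

$$h_K(\sigma(v_1),\dots,\sigma(v_r))-\sum_j\langle z_j,\sigma(v_j)\rangle\ge0.$$

The integral of this difference over $\theta$ is $\hat h_K(a,p;v)-\sum_j\langle z_j,a\rangle\langle p,v_j\rangle$. This is a nonnegative continuous function on $\Sigma$, and by (4) and (5) its $\mu$-integral is at most zero. Hence it vanishes on the support of $\mu$.

Let $(a,p)$ lie in the support, and suppose the numbers $\langle p,v_j\rangle$ are distinct. Each initial set $U$ of their decreasing order occurs for an interval of values of $\theta$. Therefore $\sum_{j\in U}\langle a,z_j\rangle=f_{K,a}(U)$ for these sets, and $(\langle a,z_j\rangle)_j$ is the greedy vector of this order.

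By (4), $I$ is a finite linear combination of matrices $ap^T$ with $(a,p)$ in the support. The Cauchy–Binet formula gives $k$ such pairs $(a_l,p_l)$ for which both the $a_l$ and the $p_l$ form bases. These pairs do not depend on $K$. Put $f_l=f_{K,a_l}$.

Since the $p_l$ form a basis, we can choose $v$ so that the $k$ orders it induces are arbitrary. Thus, for any choice of one greedy vector of each $f_l$, some $z\in K$ has these $k$ vectors as its coordinates $(\langle a_l,z_j\rangle)_j$.

In particular, by the definition of $f_l$, each of its greedy vectors $y$ satisfies $y(U)\le f_l(U)$ for all $U$, where $y(U)=\sum_{j\in U}y_j$. Choose an order in which $U\cap U'$ and $U\cup U'$ are initial sets. Then

$$f_l(U\cap U')+f_l(U\cup U')=y(U)+y(U')\le f_l(U)+f_l(U'),$$

so $f_l$ is submodular. In the coordinates $a_l$, the shape $K$ lies in the product of the polytopes $\mathcal B(f_l)$ and contains all vertices of this product. It therefore equals the product.

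(b) *Sufficiency.* Normalize the $a_l$ to be unit vectors, and let $p_1,\dots,p_k$ be the dual basis. Then $\sum_la_lp_l^T=I$ and $\langle z_j,v_j\rangle=\sum_l\langle a_l,z_j\rangle\langle p_l,v_j\rangle$. By Edmonds' theorem,

$$h_K(v)=\sum_l|p_l|\ \hat h_K(a_l,p_l/|p_l|;v).$$

The measure with mass $|p_l|$ at $(a_l,p_l/|p_l|)$ satisfies (4) and (5) with $\alpha=1$. ∎

**Example.** The constraint $|x|+|x'|\le c$ splits in the commodities $x+x'$ and $x-x'$. This is the familiar derivation of the fractional form of Hu's theorem [11]. By Theorem 3, in our setting such a substitution followed by the polymatroidal theorem is the only way to obtain an exact test with a bounded number of classes.

## VI. MULTICOMMODITY CIRCULATIONS

Let $\|\cdot\|$ be a norm on $\mathbb R^k$, with dual norm $\|\cdot\|_*$. Its *projection constant* $\lambda$ is the infimum of $\|U\|\,\|W\|$ over all $q$ and all linear maps $U:\mathbb R^k\to\ell_\infty^q$ and $W:\ell_\infty^q\to\mathbb R^k$ with $WU=I$.

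The *arc model* of the norm has the single shape $\{(x,-x):\|x\|\le1\}$. The *node model* has, for each $r$, the shape $\{z:\sum_jz_j=0,\ \sum_j\|z_j\|\le2\}$. This describes a junction of unit throughput.

**Theorem 4.** For every norm, the arc model has $\Lambda=\lambda$ and the node model has $\Lambda=k$.

*Proof:* (a) *Arcs.* Condition (5) reads

$$\int\|a\|_*\,|\langle p,v\rangle|\,d\mu\le\alpha\|v\|_*\qquad v\in\mathbb R^k.\tag{10}$$

Take a factorization with $\|U\|=1$. Let $a_l$ be the rows of $U$ and $p_l$ the columns of $W$. Then

$$\sum_la_lp_l^T=I,\qquad \|a_l\|_*\le1,\qquad \sum_l|\langle p_l,v\rangle|\le\|W\|\,\|v\|_*.$$

Discard the terms with $a_l=0$ or $p_l=0$, and put mass $|a_l||p_l|$ at each remaining normalized pair. This shows that $\|W\|$ is admissible, so $\Lambda\le\lambda$.

Conversely, approximate an optimal $\mu$ weakly by finitely supported measures. The integrands of (10) are equicontinuous for $\|v\|_*\le1$, so (10) holds for the approximations with $\alpha=\Lambda+o(1)$. For each atom $(a,p)$ of mass $\beta$, give $U$ the row $a/\|a\|_*$ and $W$ the column $\beta\|a\|_*p$. Then $\|U\|=1$, $\|W\|\le\Lambda+o(1)$ and $WU\to I$. Replacing $W$ by $(WU)^{-1}W$ gives $\lambda\le\Lambda$.

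(b) *Nodes.* Here

$$\hat h_K(a,p;v)=\|a\|_*\max_{i,j}\langle p,v_i-v_j\rangle,\qquad \max_{i,j}\|v_i-v_j\|_*\le h_K(v)\le2\max_j\|v_j\|_*.$$

Auerbach's lemma gives $I=\sum_{l=1}^ka_lp_l^T$ with $\|a_l\|_*=\|p_l\|=1$. Hence $k$ is admissible.

For the converse, let the $v_j$ run through finer and finer nets of the dual unit ball. In the limit, (5) gives $\int\|a\|_*\|p\|\,d\mu\le\alpha$. The integral is at least $\int\langle a,p\rangle\,d\mu=\operatorname{tr}I=k$. ∎

**Example.** Grünbaum [8] computed $\lambda=4/3$ for the affinely regular hexagon, $\lambda=4/\pi$ for the disc, and

$$\lambda=k\,2^{1-k}\binom{k-1}{\lfloor (k-1)/2\rfloor}\sim\sqrt{2k/\pi}$$

for the $\ell_1$ norm. The last formula is therefore the exact gap for $k$ commodities with arbitrary supplies in undirected networks. For $k=2,3,4,5$ it equals $1,\ 3/2,\ 3/2,\ 15/8$.

Every norm has $\lambda\le\sqrt k$ [13], and every norm on the plane has $\lambda\le4/3$ [2]. The symmetric case $|x|,|x'|,|x+x'|\le c$ of Hassin's model is thus a worst arc model for two commodities.

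**Example.** Hassin's unrestricted two-commodity model includes arcs confined to the three segments $[-y,y]$ with $y=(1,0)$, $(0,1)$ and $(1,-1)$. Apply (5) to such an arc, with $v_1-v_2$ nonzero and orthogonal to $y$. It shows that on the support of $\mu$ either $a$ is orthogonal to $y$ or $p$ is parallel to $y$. Each alternative can hold for only one of the three vectors. So $\mu=0$, contrary to (4), and $\Lambda=\infty$. No fixed bound on the multiplicities in Hassin's theorem guarantees feasibility within any finite factor.

## VII. DIRECTED FLOW WITH SET CONSTRAINTS

In this model a link consists of $s$ arcs, and arc $i$ runs from port $2i-1$ to port $2i$. All flows are nonnegative. Their sum over the $s$ arcs and the $k$ commodities is at most the capacity. Thus

$$h_K(v)=\max\Big\{0,\ \max_{i,l}\,(v_{2i-1}-v_{2i})_l\Big\}.$$

The case $k=1$ is a model with disjoint set constraints, and the case $s=1$ is ordinary directed multicommodity flow.

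**Theorem 5.** (a) This model has $\Lambda=ks$.

(b) For $s=1$, the networks in Theorem 1(b) can be chosen so that each commodity has a single source and a single sink.

*Proof:* (a) We have $\hat h_K(\mathbf e_l,\mathbf e_l;v)\le s\,h_K(v)$. Unit masses at the $k$ pairs $(\mathbf e_l,\mathbf e_l)$ therefore show that $\Lambda\le ks$.

Let $\mu$ satisfy (4) and (5). Take $v_1=-\mathbf e_l$ and all other $v_j=0$. Then $h_K(v)=0$, so (5) forces $p_la\ge0$ on the support of $\mu$. Thus the matrices $ap^T$ in the support are nonnegative, and by (4) they are diagonal. It follows that $\mu$ is carried by the pairs $\pm(\mathbf e_l,\mathbf e_l)$, with total mass $1$ for each $l$.

Now take $v_{2i-1}=(i,\dots,i)$ and $v_{2i}=(i-1,\dots,i-1)$. Then $h_K(v)=1$, and $\hat h_K=s$ on the support. Hence $\alpha\ge ks$.

(b) Let $\alpha<\alpha'<k$. Put $q_0=0$ and $q_l=\mathbf e_1+\dots+\mathbf e_l$. Take arcs $(q_{l-1},q_l)$ of capacity $k$ and an arc $(q_k,q_0)$ of capacity $1$. One unit of commodity $l$ is to be sent from $q_l$ to $q_{l-1}$. For $k=2$ this is, apart from the capacities, the known bad triangle (see [5]).

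This network satisfies the cut condition. If the path $q_0,\dots,q_k$ crosses a cut at least twice, capacity $k$ is available in both directions. If it crosses once, only one commodity has to cross, and it uses the arc $(q_k,q_0)$. Also $b(\mathrm{id})=k$ and $c(\mathrm{id})=1$. So the network is a seed for $\alpha'$.

Apply the construction of Theorem 2. At each scale the supplies of commodity $l$ telescope in the direction $\mathbf e_l$. The net supply of this commodity at $y$ can be positive only if $R<y_l\le R+D^J$, and negative only if $-R\le y_l<-R+D^J$. If $d_l$ is its total positive supply, then

$$b(\mathrm{id})\le(2R+D^J)\sum_ld_l.$$

For each $l$ add a source, with an arc to every node of positive supply whose capacity equals that supply. Add a sink in the same way, and move the supplies to the source and the sink. The $L$-test still holds: saturate the new arcs, and use a feasible flow of the induced aggregation of the old nodes.

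Extend the potential $\mathrm{id}$ as follows. At source $l$, coordinate $l$ is $R$ and the other coordinates are $-4R$. At sink $l$, coordinate $l$ is $-R+D^J$ and the others are $4R$. The new arcs contribute nothing to $c$, and the new value of $b$ is

$$(2R-D^J)\sum_ld_l\ \ge\ \frac{2R_0-1}{2R_0+1}\,b(\mathrm{id}).$$

Since $b(\mathrm{id})>\alpha'c(\mathrm{id})$, this exceeds $\alpha c(\mathrm{id})$ when the constant $R_0$ is large enough. ∎

**Example.** Give the arcs of a network from part (b) nonnegative integral lengths $\ell_e$, and let $\operatorname{dist}_l$ be the distance from source $l$ to sink $l$. The distances to the $k$ sinks, truncated at $M$, form a potential with at most $(M+1)^k$ values. If $(M+1)^k\le L$, the network therefore satisfies every inequality

$$\sum_ec_e\ell_e\ \ge\ \sum_ld_l\min\{M,\operatorname{dist}_l\}.$$

The case $M=1$ says that each set of arcs has at least as much capacity as the demand it blocks. In the worst case, these inequalities with $M=n^{o(1)}$ guarantee nothing better than the factor $k$ obtained by routing each commodity separately.

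## References

[1] M. Broussard and B. Krishnamoorthy, "A Tight Max-Flow Min-Cut Duality Theorem for Non-Linear Multicommodity Flows," arXiv:2107.04252 (2021).

[2] B. L. Chalmers and G. Lewicki, "A Proof of the Grünbaum Conjecture," *Studia Math.*, **200**, 103–129 (2010).

[3] J. Cheeger and B. Kleiner, "Metric Differentiation, Monotonicity and Maps to $L^1$," *Invent. Math.*, **182**, 335–370 (2010).

[4] Y. Chen and Z. Tan, "On $(1+\varepsilon)$-Approximate Flow Sparsifiers," arXiv:2310.07857 (2023).

[5] S. Debgupta, M. Skutella and P. Warode, "Cut Conditions, Integrality, and Obstructions for Directed Multiflows," arXiv:2611.12330 (2026).

[6] T. Diamandis and G. Angeris, "The Convex Geometry of Network Flows," arXiv:2408.12761 (2024).

[7] J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, 69–87.

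[8] B. Grünbaum, "Projection Constants," *Trans. Amer. Math. Soc.*, **95**, 451–465 (1960).

[9] R. Hassin, "Generalizations of Hoffman's Existence Theorem for Circulations," *Networks*, **11**, 243–254 (1981).

[10] A. J. Hoffman, "Some Recent Applications of the Theory of Linear Inequalities to Extremal Combinatorial Analysis," *Proc. Sympos. Appl. Math.*, **10**, 113–127 (1960).

[11] T. C. Hu, "Multi-Commodity Network Flows," *Oper. Res.*, **11**, 344–360 (1963).

[12] A. Itai, "Two-Commodity Flow," *J. ACM*, **25**, 596–611 (1978).

[13] M. I. Kadec and M. G. Snobar, "Certain Functionals on the Minkowski Compactum," *Mat. Zametki*, **10**, 453–457 (1971).

[14] D. R. Karger, P. Klein, C. Stein, M. Thorup and N. E. Young, "Rounding Algorithms for a Geometric Embedding of Minimum Multiway Cut," *Math. Oper. Res.*, **29**, 436–461 (2004).

[15] A. V. Karzanov, "Half-Integral Five-Terminus Flows," *Discrete Appl. Math.*, **18**, 263–278 (1987).

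[16] E. L. Lawler and C. U. Martel, "Computing Maximal 'Polymatroidal' Network Flows," *Math. Oper. Res.*, **7**, 334–347 (1982).

[17] J. R. Lee and P. Raghavendra, "Coarse Differentiation and Multi-Flows in Planar Graphs," *Discrete Comput. Geom.*, **43**, 346–362 (2010).

[18] N. Linial, E. London and Y. Rabinovich, "The Geometry of Graphs and Some of Its Algorithmic Applications," *Combinatorica*, **15**, 215–245 (1995).

[19] L. Lovász, "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983, 235–257.

[20] K. Makarychev and Y. Makarychev, "Metric Extension Operators, Vertex Sparsifiers and Lipschitz Extendability," *Israel J. Math.*, **212**, 913–959 (2016).

[21] M. Saks, A. Samorodnitsky and L. Zosin, "A Lower Bound on the Integrality Gap for Minimum Multicut in Directed Networks," *Combinatorica*, **24**, 525–530 (2004).

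[22] D. D. Sleator and R. E. Tarjan, "A Data Structure for Dynamic Trees," *J. Comput. System Sci.*, **26**, 362–391 (1983).
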